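# A Short Proof of Consistency and Asymptotic Normality for Weighted Unfolded Spectral Embedding

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Introduction · 2. Framing the Problem · 3. Toy Models · 4. Theory · 5. Conclusion · References · 6. Appendix

## 1. Introduction

This paper gives a short proof of the main result of E. Nwobodo [1, Theorems 5 and 6] on unfolded adjacency spectral embedding (UASE) of a sequence of weighted graphs. The result says that the embedded points converge uniformly to their noise-free counterparts, with asymptotically Gaussian errors. It builds on work of A. Jones and P. Rubin-Delanchy [2] and I. Gallagher et al. [3][4]. We derive both parts from a single expansion. Apart from linear algebra, we use only the matrix Bernstein inequality and the classical central limit theorem.

After comparing the available proofs (Section 1), we describe the embedding (Section 2). The statements in [1] need some repairs, which we justify with small examples (Section 3). We then state the results (Section 4), leaving their proofs to the appendix.

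### 1.1 Where does the difficulty lie?

There are two obstacles.

- The singular vectors of the data depend on the noise, so their product with a row of the noise is not a sum of independent terms.
- The embedding involves square roots of singular values, and these do not commute with the rotation that aligns the singular vectors.

### 1.2 Existing methods

The proof in [1] follows [2]. It uses the Davis–Kahan theorem, a chain of approximate commutation relations, eight residual matrices and an exchangeability argument, and it refers to [2] for the Gaussian limit.

The shortest approach we know, and the closest to ours, is that of J. Cape et al. [5] for one symmetric matrix. They expand the eigenvectors in powers of the noise, and we borrow this series. The row bound on those powers is a hypothesis there (Assumption 4), justified by the combinatorial high-moment estimate of L. Erdős et al. [6, Lemma 7.10]. They also need Davis–Kahan and two commutation estimates.

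Another approach deletes each node in turn and compares the resulting eigenspaces by a sin Θ theorem, as in E. Abbe et al. [7] and F. Xie [8]. J. Corneck et al. [9] use such a comparison for unfolded weighted networks. Deletion has also been applied to the steps of an iteration [10][11] and to the terms of a series [12], and we borrow this idea too.

We make one simplification for each obstacle.

- We delete a node only in the *powers of the noise*. The deletion errors satisfy a linear recursion, which reduces the row bound to one inequality, $\gamma_{k+1}\le C\delta\gamma_k$ (Proposition 9). No moments are counted and no auxiliary singular vectors appear.
- We write the aligned embedding as $B(B^\top B)^{-1/4}$. The rotation is absorbed into $B$, so no commutation estimate is needed (Section 6.4).

## 2. Framing the Problem

We observe symmetric $n\times n$ matrices $A^{(1)},\dots,A^{(T)}$ with zero diagonals. They are noisy versions of low-rank matrices $P^{(1)},\dots,P^{(T)}$. Put $N=nT$ and form the $n\times N$ unfoldings
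$$A=[A^{(1)}|\cdots|A^{(T)}],\qquad P=[P^{(1)}|\cdots|P^{(T)}],\qquad E=A-P.$$

### 2.1 Singular Value Decomposition

Let $U_A\Sigma_AV_A^\top$ and $U\Sigma V^\top$ be the rank-$d$ truncated singular value decompositions of $A$ and $P$. The dimension $d$ comes from Theorem 2 and equals the rank of $P$ with high probability.

### 2.2 Unfolded Adjacency Spectral Embedding

The embedding and the noise-free embedding are
$$\hat Y=V_A\Sigma_A^{1/2},\qquad \tilde Y=V\Sigma^{1/2}.$$
Each consists of $T$ blocks of $n$ rows. The rows $\hat Y_i^{(t)}$ and $\tilde Y_i^{(t)}$ represent node $i$ at time $t$.

## 3. Toy Models

Below, $\rho$ is the sparsity factor multiplying the mean weights.

### 3.1 Constant weights

Take $T=\rho=1$ and give every edge weight $1/2$. Up to sign, $\hat Y_i=\sqrt{(n-1)/(2n)}$ and $\tilde Y_i=\sqrt{1/2}$, so $\sqrt n(\hat Y_i-\tilde Y_i)\to0$. The limiting variance printed in [1, Theorem 6] is positive, because it uses the Bernoulli formula $p(1-p)$. A correct statement must use the variance of the weights, as in [4].

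The "second transformation" mentioned before that theorem must also appear in its formula. Otherwise, replacing the factors $(\Lambda_t,Y^{(t)})$ of [1] by $(\Lambda_t/2,2Y^{(t)})$ would multiply the claimed covariance by four without changing the data.

### 3.2 A fading signal

In [1], $T$ may grow with $T=o(n)$. This requires some uniformity in time. Take $\rho=n^{-1/3}$, $T=\lceil n^{2/3}\rceil$ and weights $2^{-t}\rho\pm1$ with independent fair signs. Then $d=1$ and $\|\tilde Y^{(1)}\|$ has order $n^{1/3}$.

Each row of $A$ has norm of order $n^{5/6}$, and $\|A^{(1)}\|=\mathrm O(n^{2/3})$ with high probability by Bernstein's inequality. Hence
$$\|\hat Y^{(1)}\|\le\|A^{(1)}\|\,\|A\|^{-1/2}=\mathrm O(n^{1/4}).$$
Some row therefore has error of order at least $n^{-1/6}$, which exceeds the claimed rate $n^{-1/3}\log^{1/2}n$. Condition (R1) below supplies the missing uniformity.

## 4. Theory

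### 4.1 Weighted dynamic latent position model

**Definition 1.** Let $Z_i=(Z_i^{(1)},\dots,Z_i^{(T)})$, $i\in[n]$, be independent copies of $\zeta=(\zeta_1,\dots,\zeta_T)\sim\mathcal F$ on $\mathcal Z^T$. Given these, the weights $A_{ij}^{(t)}$, for $i<j$ and $t\in[T]$, are independent with laws $H_t(Z_i^{(t)},Z_j^{(t)})$.

The law $H_t(z,z')=H_t(z',z)$ may depend on $n$. It has mean $\rho f_t(z,z')$, where $0<\rho\le1$, and variance $v_t(z,z')$. We assume:

- *(Bounded low-rank expectation)* $f_t(z,z')=\phi_t(z)^\top I_{p_t,q_t}\phi_t(z')$ is uniformly bounded, where $\phi_t:\mathcal Z\to\mathbb R^{D_t}$ and $I_{p_t,q_t}$ is diagonal with entries $\pm1$.
- *(Full rank)* Each $\mathbb E[\phi_t(\zeta_t)\phi_t(\zeta_t)^\top]$ is invertible.
- *(Exponential tails)* There are constants $\alpha\ge0$ and $\beta>0$ such that each of these laws gives probability at most $e^{-u}$ to $\{w:|w|>\beta u^\alpha\}$, for all $u\ge1$.

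We set $P_{ij}^{(t)}=\rho f_t(Z_i^{(t)},Z_j^{(t)})$, including when $i=j$. For fixed $T$, neither $\mathcal F$ nor $f_t$ depends on $n$.

### 4.2 Matrices share a left factor

**Theorem 2.** *There are an integer $d$ and bounded $\mathbb R^d$-valued maps $x,y_1,\dots,y_T$ such that, for almost every $\zeta$,*
$$f_t(\zeta_t,z)=x(\zeta)^\top y_t(z)\quad\text{for all }t,z,$$
*and the following matrices are invertible:*
$$\Delta_X=\mathbb E[x(\zeta)x(\zeta)^\top],\qquad \Delta_Y=\frac1T\sum_t\mathbb E[y_t(\zeta_t)y_t(\zeta_t)^\top].$$

*Proof.* See Section 6.2. □

Any such factorisation may be used below. We discard the exceptional null set of trajectories, so statements conditional on $Z_i^{(t)}=z$ are for almost every $z$.

### 4.3 Regularity conditions

**(R1)** Either $T$ is fixed, or $T\le n$ varies with $n$ and Theorem 2 holds uniformly. This means that $d$ is fixed and that $x$, $y_t$, $\Delta_X^{-1}$ and $\Delta_Y^{-1}$ are bounded independently of $n$ and $t$.

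**(R2)** There is a noise level $s=s_n\in[\rho,1]$ with $v_t=\mathrm O(s^2)$ uniformly, $\log^{\alpha+1/2}n=\mathrm O(s\sqrt n)$, and
$$\delta:=\frac{s\log^{1/2}n}{\rho\,n^{1/2}}\to0 .$$

For the central limit theorem we also require $\delta^2\log n\to0$.

The sparsity assumption in [1] is $\rho=\omega(n^{-1/2}\log^cn)$, with $c$ unspecified. The tail bound always permits $s=1$. Thus $c=1/2$ suffices for consistency and $c=1$ for the central limit theorem.

If $v_t=\mathrm O(\rho\log^\kappa n)$ for some $\kappa\ge0$, we may take $s^2=\min(1,\rho\log^\kappa n)$. This covers Bernoulli weights and the variance bound used in [1, Proposition 17]. It is then enough that $n\rho$ exceed a suitable power of $\log n$, so every $c$ works.

A bound holds *with high probability* if, for each $r>0$, it holds with probability at least $1-n^{-r}$ for large $n$. Its constants may depend on $r$ and on the constants of the model.

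### 4.4 Central Limit Theorem

Assume Definition 1, (R1) and (R2). Write $\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a row.

**Theorem 3 (Uniform convergence).** *There are orthogonal matrices $W$ such that, with high probability,*
$$\big\|\hat YW-\tilde Y-E^\top U\Sigma^{-1/2}\big\|_{2\to\infty}=\mathrm O\big(\delta^2\rho^{1/2}T^{-1/4}\big)\tag{1}$$
*and*
$$\max_{i,t}\big\|\hat Y_i^{(t)}W-\tilde Y_i^{(t)}\big\|=\mathrm O\left(\frac{s}{T^{1/4}}\cdot\frac{\log^{1/2}n}{\rho^{1/2}n^{1/2}}\right).\tag{2}$$

Since $sT^{-1/4}\le1$, this gives the rate in [1, Theorem 5].

**Theorem 4 (Gaussian errors).** *Fix $i,t,z$. Suppose that $\delta^2\log n\to0$ and that the limit*
$$\Gamma_t(z)=\lim_{n\to\infty}s^{-2}\,\mathbb E\big[v_t(z,\zeta_t)\,x(\zeta)x(\zeta)^\top\big]$$
*exists. If $T$ varies, suppose also that $\Delta_X,\Delta_Y$ converge, and use the same symbols for their limits. Conditional on $Z_i^{(t)}=z$, the following hold.*

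*(i) There are orthogonal matrices $W'$, common to all nodes and times, such that*
$$\frac{T^{1/4}\sqrt{\rho n}}{s}\big(\hat Y_i^{(t)}W-\tilde Y_i^{(t)}\big)W'\ \Rightarrow\ \mathcal N\big(0,R^\top\Gamma_t(z)R\big),$$
*where $R=\Delta_X^{-1/2}(\Delta_X^{1/2}\Delta_Y\Delta_X^{1/2})^{-1/4}$.*

*(ii) Suppose $y_t=\Lambda_t\upsilon_t$ for a fixed invertible matrix $\Lambda_t$. There are invertible matrices $J_t$ with $\tilde Y_j^{(t)}J_t=\rho^{1/2}\upsilon_t(Z_j^{(t)})^\top$ for all $j$, with high probability, such that*
$$\frac{\sqrt{\rho n}}{s}\big(\hat Y_i^{(t)}W-\tilde Y_i^{(t)}\big)J_t\ \Rightarrow\ \mathcal N\big(0,\Lambda_t^{-1}\Delta_X^{-1}\Gamma_t(z)\Delta_X^{-1}\Lambda_t^{-\top}\big).$$

Part (ii) is [1, Theorem 6] with the repairs of Section 3.1 and the covariance factors in symmetric order. The limit $\Gamma_t(z)$ exists automatically when the model does not depend on $n$ and $s=1$.

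For Bernoulli weights and fixed $T$, take $s=\sqrt\rho$, so that the scaling is $\sqrt n$. Writing $f=f_t(z,\zeta_t)$, we get $\Gamma_t(z)=\mathbb E[f(1-f)xx^\top]$ if $\rho=1$ and $\Gamma_t(z)=\mathbb E[fxx^\top]$ if $\rho\to0$. These are the two cases in [1].

**Corollary 5 (Stability).** *Condition on $Z_i^{(t)}=z$ and $Z_j^{(t')}=z'$. If $f_t(z,\zeta_t)=af_{t'}(z',\zeta_{t'})$ almost surely for a constant $a>0$, then $\|\hat Y_i^{(t)}-a\hat Y_j^{(t')}\|$ obeys the bound in (2).*

*If also Theorem 4 applies at both positions and $v_t(z,\zeta_t)=av_{t'}(z',\zeta_{t'})+o(s^2)$ uniformly, then the first limiting covariance in Theorem 4(i) is $a$ times the second.*

The case $a=1$ gives cross-sectional and longitudinal stability. For Bernoulli weights, the variance condition is automatic when $a=1$ or $\rho\to0$.

## 5. Conclusion

Up to a rotation and a uniform second-order error, UASE equals $A^\top U\Sigma^{-1/2}$. The same linear map is therefore applied to the weights of every node at every time, which accounts for consistency, normality and stability together. As in [1], the weights are assumed conditionally independent. Extending the argument to dependent weights, such as sample covariances, would be useful for detecting concept drift.

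## 6. Appendix

### 6.1 Important inequalities and notation

We write $\|\cdot\|$ for the spectral norm, $a\lesssim b$ for $a=\mathrm O(b)$, and $\ell=\log n$. A matrix written as $\mathrm O(b)$ has spectral norm $\mathrm O(b)$. We use $\|MM'\|_{2\to\infty}\le\|M\|_{2\to\infty}\|M'\|$ and union bounds over polynomially many events without comment.

**Theorem 6 (Matrix Bernstein [13, Theorem 1.6.2]).** *Let $S$ be a sum of independent centred $m_1\times m_2$ matrices, each of norm at most $L$. Put $v=\max(\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|)$. For $\tau>0$,*
$$\mathbb P(\|S\|\ge\tau)\le(m_1+m_2)\exp\left(\frac{-\tau^2/2}{v+L\tau/3}\right).$$

In particular, $\|S\|\lesssim\sqrt{v\ell}+L\ell$ with high probability when $m_1,m_2\lesssim n$.

We also use that $S\mapsto S^{-1/4}$ is Lipschitz on symmetric matrices $S\succeq aI$, for fixed $a>0$. Indeed, $S^{-1/4}$ is a constant multiple of $\int_0^\infty u^{-1/4}(S+uI)^{-1}du$, and
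$$\|(S+uI)^{-1}-(S'+uI)^{-1}\|\le(a+u)^{-2}\|S-S'\|.$$

### 6.2 Proof of Theorem 2

By the full rank assumption, some vectors $\phi_t(z_1),\dots,\phi_t(z_{D_t})$ form a basis. So $\phi_t(z)$ is a fixed linear function of the numbers $f_t(z,z_k)$, and is bounded.

Among all coordinates of $\phi_1(\zeta_1),\dots,\phi_T(\zeta_T)$, choose a basis of their span in $L^2(\mathcal F)$ and list it as $x(\zeta)$. Then $\Delta_X$ is invertible, and $\phi_t(\zeta_t)=C_tx(\zeta)$ almost surely for some matrices $C_t$. Setting $y_t=C_t^\top I_{p_t,q_t}\phi_t$ gives the factorisation.

If $u^\top\Delta_Yu=0$, the full rank assumption gives $C_tu=0$ for every $t$. The rows of the $C_t$ include all rows of the $d\times d$ identity, so $u=0$. □

### 6.3 Asymptotic properties

In this section and the next, **we divide $A$, $P$ and $E$ by $\sigma=\rho n\sqrt T$** and keep the same symbols.

Let $X$ and $Y$ have rows $x(Z_i)^\top$ and $y_t(Z_i^{(t)})^\top$, so that $P=(X/\sqrt n)(Y/\sqrt N)^\top$. The matrices
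$$\hat\Delta_X=X^\top X/n,\qquad\hat\Delta_Y=Y^\top Y/N$$
are averages of $n$ independent bounded terms, one per node. By Theorem 6, they are within $\mathrm O(\sqrt{\ell/n})$ of $\Delta_X$ and $\Delta_Y$ with high probability. Condition on any latent positions for which this holds.

Both factors of $P$ then have singular values of order one, so $P$ has rank $d$. Up to orthogonal right factors, $U$ and $V$ equal $X(X^\top X)^{-1/2}$ and $Y(Y^\top Y)^{-1/2}$. Hence
$$\|\Sigma\|,\|\Sigma^{-1}\|\lesssim1,\qquad\|U\|_{2\to\infty}\lesssim n^{-1/2},\qquad\|V\|_{2\to\infty}\lesssim N^{-1/2}.\tag{3}$$

For an edge $e=(i,j,t)$ with $i<j$, write $\xi_e=E_{ij}^{(t)}$. These variables are independent and centred.

**Lemma 7.** *Let $M_e$ be fixed matrices of common dimensions $\mathrm O(n)$. Put $\mu=\max_e\|M_e\|$ and $\nu^2=\max(\|\sum M_eM_e^\top\|,\|\sum M_e^\top M_e\|)$. With high probability,*
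$$\Big\|\sum_e\xi_eM_e\Big\|\lesssim\delta N^{-1/2}(\nu+\sqrt n\,\mu).$$

*Proof.* Each $\xi_e$ has standard deviation $\mathrm O(s/\sigma)$, and $s/\sigma=\delta(N\ell)^{-1/2}$. Fix $r\ge6$. The tail bound and (R2) give a level
$$L\lesssim\ell^\alpha/\sigma\lesssim\delta N^{-1/2}\sqrt n/\ell$$
with $\mathbb P(|\xi_e|>L)\le n^{-r}$.

There are at most $n^3$ edges, so replacing every $\xi_e$ by $\xi_e1\{|\xi_e|\le L\}$ changes the sum with probability at most $n^{3-r}$. By Cauchy–Schwarz, the mean of the new sum has norm $\lesssim n^{3-r/2}\mu s/\sigma$, which is within the claimed bound. Centre this sum and apply Theorem 6. □

Note that $\nu\le\sqrt m\,\mu$ when at most $m$ of the $M_e$ are non-zero.

**Proposition 8.** *With high probability,*
$$\max_t\|E^{(t)}\|\lesssim\delta T^{-1/2},\qquad\|E\|\lesssim\delta,\qquad\|U^\top EV\|\lesssim\delta^2.$$

*Proof.* Since $s\ge\rho$, we have $1/n\le\delta^2$. The diagonal of each $E^{(t)}$ has norm $\mathrm O(n^{-1}T^{-1/2})$, and the unfolding of these diagonals has norm $\mathrm O(1/n)$. They may therefore be ignored.

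For the first bound, apply Lemma 7 with $M_e$ having ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Here $\mu=1$ and $\nu\le\sqrt n$. The second bound follows from $\|E\|^2\le\sum_t\|E^{(t)}\|^2$.

For the third, there are at most $nN$ coefficients, with $\mu\lesssim(nN)^{-1/2}$ by (3). Lemma 7 gives $\mathrm O(\delta N^{-1/2})=\mathrm O(\delta^2)$. □

Now define
$$\mathcal E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad\Psi=\begin{pmatrix}U&0\\0&V\end{pmatrix}.$$
Call the first $n$ rows *upper* and the last $N$ rows *lower*. Node $i$ owns one upper row and the $T$ lower rows $(i,t)$.

**Proposition 9.** *With high probability, for all $k\ge1$ at once, each lower row of $\mathcal E^k\Psi$ has norm at most $(C\delta)^kN^{-1/2}$, where $C$ does not depend on $k$.*

*Proof.* Let $Q_i$ be the diagonal projection that sets the rows owned by $i$ to zero. Define
$$G_k=\mathcal E^k\Psi,\qquad G_k^i=(Q_i\mathcal EQ_i)^kQ_i\Psi,\qquad\gamma_k=\max_i\|G_k-G_k^i\|.$$
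By (3), $\gamma_0\lesssim n^{-1/2}$. The rows of $G_k^j$ owned by $j$ vanish, so every row of $G_k$ has norm at most $\gamma_k$. Consequently $\|G_k^i\|_{2\to\infty}\le2\gamma_k$.

Consider a row of $\mathcal EG_k^i$ owned by $i$. It is a sum over edges $e$ at $i$ of $\xi_e$ times a row of $G_k^i$, because the entries $E_{ii}^{(t)}$ multiply zero rows. There are at most $N$ terms for the upper row and at most $n$ for a lower row.

The matrix $G_k^i$ depends only on edges not at $i$. Condition on those edges and apply Lemma 7 with $\mu\le\|G_k^i\|_{2\to\infty}$. With high probability, for all $i$ and $0\le k\le n$, the rows of $\mathcal EG_k^i$ owned by $i$ then have norms
$$\lesssim\delta\gamma_k\ \text{ (upper)},\qquad\lesssim\delta T^{-1/2}\gamma_k\ \text{ (lower)}.\tag{4}$$

Since $G_{k+1}^i=Q_i\mathcal EG_k^i$, we have
$$G_{k+1}-G_{k+1}^i=\mathcal E(G_k-G_k^i)+(I-Q_i)\mathcal EG_k^i.\tag{5}$$
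The first term on the right is $\mathrm O(\delta\gamma_k)$ by Proposition 8. So is the second, by summing the squares in (4). Thus $\gamma_{k+1}\le C\delta\gamma_k$, and $\gamma_k\lesssim(C\delta)^kn^{-1/2}$ for $k\le n$.

Now take row $(i,t)$ of (5). On the left we get that row of $G_{k+1}$. On the right both terms are $\mathrm O(\delta T^{-1/2}\gamma_k)$, by the bound on $\|E^{(t)}\|$ and by (4). After enlarging $C$, this proves the claim for $1\le k\le n$.

For $k>n$, row $(i,t)$ of $G_k$ has norm at most
$$\|E^{(t)}\|\,\|E\|^{k-1}\le(C\delta)^kT^{-1/2}\le(2C\delta)^kN^{-1/2}.\qquad\square$$

In particular, the case $k=1$ gives
$$\|E^\top U\|_{2\to\infty}\lesssim\delta N^{-1/2}.\tag{6}$$

### 6.4 Proof of Theorem 3

Work on the events of Propositions 8 and 9. Write $\approx$ when two $N\times d$ matrices differ by $\mathrm O(\delta^2N^{-1/2})$ in the two-to-infinity norm. Their difference is then $\mathrm O(\delta^2)$ in the spectral norm.

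*Expanding.* Adding $E$ moves each singular value by at most $\|E\|$, so $\|\Sigma_A^{-1}\|\lesssim1$. With $S=\binom{U_A}{V_A}$, the singular vector equations read
$$S\Sigma_A=\binom{PV_A}{P^\top U_A}+\mathcal ES=\Psi K+\mathcal ES,\qquad K=\binom{\Sigma V^\top V_A}{\Sigma U^\top U_A}=\mathrm O(1).$$
Since $\delta\to0$, iteration gives the convergent series $S\Sigma_A=\sum_{k\ge0}\mathcal E^k\Psi K\Sigma_A^{-k}$. Take the lower rows and bound the terms with $k\ge2$ by Proposition 9:
$$V_A\Sigma_A\approx P^\top U_A+E^\top PV_A\Sigma_A^{-1}.\tag{7}$$

*Aligning.* Put $M=U^\top U_A$. In the identity $U_A=PV_A\Sigma_A^{-1}+EV_A\Sigma_A^{-1}$, the first term has columns in the span of $U$, and the second is $\mathrm O(\delta)$. Therefore
$$PV_A\Sigma_A^{-1}=U(M+\mathrm O(\delta)),\qquad \|I-M^\top M\|=\|(I-UU^\top)U_A\|^2\lesssim\delta^2.$$
The first relation, together with (6) and $P^\top U_A=P^\top UM$, turns (7) into $V_A\Sigma_A\approx A^\top UM$. By the second, the polar decomposition of $M$ gives an orthogonal $W$ with $MW=I+\mathrm O(\delta^2)$. The rows of $A^\top U=V\Sigma+E^\top U$ are $\mathrm O(N^{-1/2})$, so
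$$B:=V_A\Sigma_AW\approx V\Sigma+E^\top U.$$

*Taking the root.* By Proposition 8,
$$B^\top B=\Sigma^2+\mathrm O\big(\|U^\top EV\|+\|E\|^2+\delta^2\big)=\Sigma^2+\mathrm O(\delta^2).$$
Hence $(B^\top B)^{-1/4}=\Sigma^{-1/2}+\mathrm O(\delta^2)$. We also have $B^\top B=W^\top\Sigma_A^2W$ exactly, so
$$\hat YW=B(B^\top B)^{-1/4}\approx(V\Sigma+E^\top U)\Sigma^{-1/2}=\tilde Y+E^\top U\Sigma^{-1/2}.$$

Returning to the original scale multiplies both sides by $\sigma^{1/2}$, and $\sigma^{1/2}N^{-1/2}=\rho^{1/2}T^{-1/4}$. This gives (1), and (6) then gives (2). The constants are uniform over the latent positions on which we conditioned, so the conditioning can be removed. □

### 6.5 Proof of Theorem 4

We use the original scale. Conditioning on $Z_i^{(t)}=z$ affects only one term in each of $\hat\Delta_X$ and $\hat\Delta_Y$, of size $\mathrm O(1/n)$. All the preceding bounds therefore remain valid.

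Choose the orthogonal matrix $W'$ with $UW'=n^{-1/2}X\hat\Delta_X^{-1/2}$. From $P=\rho XY^\top$ we get
$$W'^\top\Sigma^2W'=(UW')^\top PP^\top(UW')=\sigma^2\hat\Delta_X^{1/2}\hat\Delta_Y\hat\Delta_X^{1/2}.$$
Define $\hat R$ as $R$, with $\hat\Delta_X,\hat\Delta_Y$ in place of $\Delta_X,\Delta_Y$. Then $\hat R\to R$ in probability. Using $\tilde Y=P^\top U\Sigma^{-1/2}$, we obtain
$$U\Sigma^{-1/2}W'=(n\sigma)^{-1/2}X\hat R,\qquad\tilde YW'=\rho^{1/2}T^{-1/4}\,Y\hat\Delta_X\hat R.\tag{8}$$
Row $(i,t)$ of (1) now gives, with high probability,
$$\frac{\sigma^{1/2}}s\big(\hat Y_i^{(t)}W-\tilde Y_i^{(t)}\big)W'=\Big(\frac1{\sqrt n}\sum_j\eta_j\Big)^{\!\top}\hat R+\mathrm O(\delta\sqrt\ell),\qquad\eta_j=\frac{E_{ji}^{(t)}}s\,x(Z_j).$$
The remainder tends to zero. So does the contribution of $\eta_i=\mathrm O(\rho/s)=\mathrm O(1)$.

Given $Z_i^{(t)}=z$, the vectors $\eta_j$ with $j\ne i$ are independent, identically distributed and centred, with covariance tending to $\Gamma_t(z)$. The tail bound and (R2) give $\mathbb E\|\eta_j\|^4\lesssim s^{-4}\lesssim n^2$. Since $s\sqrt n/\ell^\alpha\to\infty$, they also give $\mathbb P(\|\eta_j\|>\varepsilon\sqrt n)\le n^{-4}$ for each $\varepsilon>0$ and large $n$. By Cauchy–Schwarz,
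$$\mathbb E\big[\|\eta_j\|^2\,1\{\|\eta_j\|>\varepsilon\sqrt n\}\big]\lesssim n^{-1}.$$
This verifies Lindeberg's condition, so $n^{-1/2}\sum_j\eta_j\Rightarrow\mathcal N(0,\Gamma_t(z))$. Slutsky's theorem proves (i).

For (ii), take $J_t=T^{1/4}W'(\Lambda_t^\top\hat\Delta_X\hat R)^{-1}$. By (8), it acts on $\tilde Y^{(t)}$ as claimed. Multiplying (i) on the right by $(\Lambda_t^\top\hat\Delta_X\hat R)^{-1}$ gives the stated limit. □

### 6.6 Proof of Corollary 5

Conditioning on a second node changes one more term in each of the averages above. Its effect on $\hat\Delta_X,\hat\Delta_Y$ is $\mathrm O(1/n)$, and its effect on $n^{-1/2}\sum_j\eta_j$ tends to zero in probability. Theorems 3 and 4 therefore still apply.

The hypothesis on the means says that $x(\zeta)^\top(y_t(z)-ay_{t'}(z'))=0$ almost surely. As $\Delta_X$ is invertible, $y_t(z)=ay_{t'}(z')$. Then (8) gives $\tilde Y_i^{(t)}=a\tilde Y_j^{(t')}$, and (2) proves the first claim.

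The hypothesis on the variances gives $\Gamma_t(z)=a\Gamma_{t'}(z')$. The second claim follows because $W$, $W'$ and $R$ are the same at both positions. □
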